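# Random modulation makes the replica solution of extensive-rank matrix factorization exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima, Krzakala, Mézard, Sakata and Zdeborová proposed a free entropy and a state evolution for Bayes-optimal matrix factorization at rank proportional to the dimension. Both are now known to be inexact. We ask how little the problem must change for them to become true. We multiply the unknown dictionary entrywise by a known random pattern, which is renewed from time to time. A single sign pattern gives back the original problem if the prior of the dictionary is symmetric.

We consider i.i.d. priors with all moments finite, centered signals, and a broad class of entrywise channels with some Gaussian noise. We prove that the proposed formula is the limiting mutual information whenever each pattern serves a vanishing fraction of the signals. The number of patterns may therefore diverge arbitrarily slowly. For sign patterns, a Gaussian example shows that this condition is necessary. With arbitrarily weak side information, the formula also determines the minimal mean-squared error, and the counting bounds of the original work are the exact low-noise thresholds. When each signal has its own Gaussian pattern, we prove that an approximate message passing algorithm follows the proposed state evolution.

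## I. Introduction

In extensive-rank matrix factorization one estimates an $M\times N$ matrix $F$ and an $N\times P$ matrix $X$ from noisy measurements of $FX$, with $M,N,P$ of the same order. Kabashima et al. [1], following [2], reduced this problem to equations for two scalar overlaps. They deduced phase diagrams for dictionary learning, blind calibration, matrix completion and robust PCA. Their derivation neglects correlations that survive in the limit, and the result is only an approximation [3].

Later work has looked for the correct formula. Here we keep the formula and look for the problem that it solves.

Think of $F$ as the unknown gains of a sensing device that is to be calibrated from unknown signals. Suppose that the device can flip the sign of each gain, and that we occasionally reset these switches at random. This adds no unknown and no measurement, and it leaves the factor graph of [1] unchanged. We show that any diverging number of evenly spaced resets makes the formula exact, whereas a bounded number does not.

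### A. Statement of the problem

Let $N\to\infty$ with $M/N\to\alpha$ and $P/N\to\pi$, both positive and finite. The entries of $F$ and $X$ are independent, with non-degenerate laws $P_F$ and $P_X$ whose moments are all finite. Their second moments are $Q_F$ and $Q_X$, and $Q=Q_FQ_X$. Our $F$ is $\sqrt N$ times that of [1].

The $P$ signals are divided deterministically into groups of size at most $T$. Each group has its own known $M\times N$ *pattern*. All pattern entries are i.i.d. with mean zero and variance one. If $T>1$, we assume that $P_X$ is centered. Writing $J_{\mu il}$ for entry $(\mu,i)$ of the pattern used by signal $l$, we set

$$z_{\mu l}=\frac1{\sqrt N}\sum_{i=1}^NJ_{\mu il}F_{\mu i}X_{il},\qquad y_{\mu l}=h(z_{\mu l},w_{\mu l})+\sqrt\Delta\,\xi_{\mu l}.\tag{1}$$

Here $\Delta>0$, the $w_{\mu l}$ are i.i.d., and $\xi$ always denotes fresh standard Gaussian noise. We assume that $h(\cdot,w)$ is continuous almost everywhere, and that $|h(z,w)|\le h_0(w)+C|z|$ with $\mathbb Eh_0^2<\infty$. Each $y_{\mu l}$ is observed independently with probability $\epsilon\in(0,1]$, at known positions.

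We also allow side information

$$F'=\sqrt{s_F}\,F+\xi,\qquad X'=\sqrt{s_X}\,X+\xi,\qquad s_F,s_X\ge0.$$

Blind calibration with matrix uncertainty $\eta$ corresponds to $s_F=1/\eta$. If there is one group, $J=\pm1$ and $P_F$ is symmetric, the signs can be absorbed into $F$, and (1) is the model of [1].

Let $I_N=N^{-2}I(F,X;Y,F',X'\mid J)$. We write $\mathrm{MMSE}_F$ and $\mathrm{MMSE}_X$ for the minimal mean-squared errors per entry.

### B. Statement of the main results

For a scalar $F\sim P_F$, define

$$I_F(s)=I(F;\sqrt sF+\xi),\qquad \mathsf m_F(s)=\mathbb E\big[\mathbb E[F\mid\sqrt sF+\xi]^2\big],$$

$$K_F(m)=\sup_{s\ge0}\Big[I_F(s)-\frac s2(Q_F-m)\Big],$$

and similarly for $X$. For $0\le V\le Q$, let $\omega\sim\mathcal N(0,Q-V)$ and $z=\omega+\sqrt V\xi$, and let $y$ be the channel output. Put

$$I_{\rm out}(V)=I(z;y\mid\omega),\qquad g_{\rm out}=\frac{\mathbb E[z\mid\omega,y]-\omega}V,\qquad\hat m(Q-V)=\epsilon\,\mathbb Eg_{\rm out}^2 ,$$

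where $\hat m(Q)$ is understood as a limit. The potential on $[0,Q_F]\times[0,Q_X]$ is

$$\mathcal I(m_F,m_X)=\mathcal I_0(m_F,m_X)+\epsilon\alpha\pi\,I_{\rm out}(Q-m_Fm_X),\tag{2}$$

$$\mathcal I_0=\alpha\Big[K_F(m_F)+\frac{s_F}2(Q_F-m_F)\Big]+\pi\Big[K_X(m_X)+\frac{s_X}2(Q_X-m_X)\Big].$$

Up to a constant, $-\mathcal I$ is the replica free entropy of [1], optimized over the conjugate variables.

**Theorem 1.** *In the setting of Section I A, if $T=o(N)$ then $I_N\to\min\mathcal I$.*

*If also $s_F>0$, every limit point of $\mathrm{MMSE}_F$ lies between the least and greatest values of $Q_F-m_F$ over the minimizers of $\mathcal I$. The same holds for $X$ if $s_X>0$. The minimizer is unique for almost every $(s_F,s_X)$.*

**Theorem 2.** *Take sign patterns, standard Gaussian priors, $h(z,w)=z$, $\epsilon=1$, $s_F=s_X=0$ and $\Delta\ge\sqrt{\alpha\pi}$. If along a subsequence some group has at least $cN$ signals, with $c>0$, then $\limsup I_N<\min\mathcal I$ along that subsequence.*

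For sign patterns, the formula therefore holds for all our priors and channels if and only if the largest group has size $o(N)$.

The state evolution of [1] starts from $m^0_F=\mathsf m_F(s_F)$ and $m_X^0=\mathsf m_X(s_X)$. With $\hat m^t=\hat m(m_F^tm_X^t)$, it reads

$$m_F^{t+1}=\mathsf m_F(s_F+\pi m_X^t\hat m^t),\qquad m_X^{t+1}=\mathsf m_X(s_X+\alpha m_F^t\hat m^t).\tag{3}$$

**Theorem 3.** *Suppose that $T=1$ and that the patterns are Gaussian. For every $t$ and $\gamma>0$ there is an approximate message passing (AMP) algorithm whose limiting mean-squared errors are within $\gamma$ of $Q_F-m_F^t$ and $Q_X-m_X^t$. It uses $O(N^3)$ arithmetic operations and evaluations of fixed functions.*

*If $s_F,s_X>0$ and (3) has a unique fixed point, these algorithms come arbitrarily close to the MMSE.*

### C. Related work and positioning

The closest work is that of Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino [4]. They study couplings as in (1) with $T=1$, under the name of random spreading factors, and observe that these improve the convergence of AMP. Their replica analysis assumes that the rank is much smaller than the dimension and that a vanishing fraction of the entries is sampled. In that regime they find that the couplings do not change the answer. At linear rank they do.

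Schülke, Schniter and Zdeborová [5] found, also heuristically, that the equations of [1] reappear in low-rank matrix compressed sensing. Barbier, Camilli, Ko and Okajima [6] conjecture that similar equations describe one phase of the unmodulated symmetric model.

Rigorous formulas for general i.i.d. factors are known at finite rank [7], at rank growing like a small power of the dimension [8], and, with a scalar order parameter, at rank $o(\sqrt{\log M})$ [9]. At linear rank, the exact formulas that we know of require rotational invariance; see for instance [10]. Theorem 1 gives a formula with two scalar parameters at linear rank, for general priors and channels.

The proofs use several known ideas:

- interpolation towards a Gaussian channel, as for generalized linear models [11];
- concentration at a contact point, from the Hamilton–Jacobi method [12];
- pinning, that is, revealing a few of the unknowns [13];
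- Gaussian conditioning [14].

Two further steps are needed. First, every measurement $(\mu,l)$ has its own overlap, and we control all $MP$ of them at once in the cut norm. Second, we show that $o(N)$ signals sharing a pattern carry asymptotically additive information.

Section II collects background. Section III proves Theorem 3, and Section IV proves Theorems 1 and 2. Section V treats the examples of [1].

## II. Elements of the background

We write $H$ for entropy, $\langle\cdot\rangle$ for posterior averages, and $\operatorname{avg}$ for an average over indices. Constants $C,c>0$ do not depend on $N$. Superscript $0$ denotes the truth, and $1,2,\dots$ denote independent posterior samples. These replicas are exchangeable, which is the Nishimori identity. We use the I-MMSE relation [15] freely.

The function $I_F$ is concave, with derivative $(Q_F-\mathsf m_F)/2$. Hence

$$I_F(s)=\min_m\Big[K_F(m)+\frac s2(Q_F-m)\Big],\tag{4}$$

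and for $s>0$ the only minimizer is $\mathsf m_F(s)$.

The next two lemmas are standard; compare [11].

**Lemma 1.** *The function $I_{\rm out}$ is continuous, nondecreasing and concave. For $V>0$ it has the continuous derivative $\frac12\mathbb Eg_{\rm out}^2$. It is Lipschitz if $\partial_zh$ is bounded.*

*Proof.* We have $I_{\rm out}(V)=I(z;y)-I(z;\omega)+I(z;\omega\mid y)$, and $\omega$ is a Gaussian observation of $z$ with signal-to-noise ratio $1/V-1/Q$. The I-MMSE relation gives the derivative. Continuity at $0$ follows from lower semicontinuity of $I(\omega;y)$.

Realize $\omega$ as a Brownian motion at time $Q-V$, ending at $z$. By the Brownian bridge formula, $g_{\rm out}$ at an earlier time is a conditional expectation of $g_{\rm out}$ at a later time. This gives concavity. For smooth $h$ we have $g_{\rm out}=\mathbb E[\xi\,\partial_zh\mid\omega,y]/\sqrt\Delta$, where $\xi$ is the output noise. This bounds the derivative. ∎

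**Lemma 2.** *For random vectors $U,U'$, with $\|U\|^2=\mathbb E|U|^2$,*

$$|H(U+\sqrt\Delta\xi)-H(U'+\sqrt\Delta\xi)|\le\Delta^{-1}\max(\|U\|,\|U'\|)\,\|U-U'\|.$$

*The same bound holds for conditional entropies, given variables independent of $\xi$.*

*Proof.* Along $U_t=(1-t)U+tU'$, the derivative of the entropy is $\Delta^{-1}\mathbb E[(U'-U)\cdot(U_t-\mathbb E[U_t\mid U_t+\sqrt\Delta\xi])]$. ∎

We also need the rank-one formula. Let $f\in\mathbb R^M$ and $x\in\mathbb R^P$ have i.i.d. entries with laws $P_F$ and $P_X$. Observe $\sqrt{r_{\mu l}/N}f_\mu x_l+\xi_{\mu l}$ for all $\mu,l$, together with side information of strengths $s_F,s_X$. Call the mutual information $I_1(r)$.

**Lemma 3** (Behne and Reeves [16, Theorem 1]). *Split the rows and columns into fixed numbers of classes, with limiting proportions $\beta_a,\beta'_b>0$. If $r$ equals a constant $r_{ab}\ge0$ on each block, then*

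$$\frac{I_1(r)}N\to\min_{(m_a),(m_b')}\sum_{a,b}\beta_a\beta_b'\Big[\mathcal I_0(m_a,m_b')+\frac{\alpha\pi}2r_{ab}(Q-m_am_b')\Big].$$

The statement in [16] is for the relative entropy, and its supremum defining $K_F$ runs over $s\ge s_F$. This restriction changes nothing when $m\ge\mathsf m_F(s_F)$, and in both versions the minimum is attained in that range. The same applies to $X$.

## III. Approximate message passing

In this section $T=1$ and $J$ is Gaussian.

### A. A general iteration

Call $(\mu,i)$, $(i,l)$ and $(\mu,l)$ *nodes*, on the sides $F$, $X$ and $Y$ respectively. A triple $e=(\mu,i,l)$ has one node on each side, and two nodes share at most one triple. A node on side $s$ lies in $(d_s+o(1))N$ triples, where $d_F=\pi$, $d_X=\alpha$ and $d_Y=1$.

Each node carries an independent *label*. On the sides $F$ and $X$, the label is the true entry with its side information. On the side $Y$, it consists of $w$, the output noise and the observation indicator.

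Query $k$ chooses a side $s_k$ and an array $a_k$ on the other two sides. For each node $v$ on side $s_k$, it returns

$$u_k(v)=\frac1{\sqrt N}\sum_{e=\{v,v',v''\}}J_e\,a_k(v')a_k(v'')+\sigma_k\xi_k(v).$$

Query $0$ is $u_0=z$, with arrays $F,X$ and $\sigma_0=0$. For $k\ge1$ we take $\sigma_k>0$. We let $a_k(v)$ be a fixed bounded function of the label of $v$ and of the earlier answers at $v$, continuous almost everywhere in those answers.

We define limit variables recursively. On side $s$, take a label and an independent centered Gaussian vector $(G_j)_{s_j=s}$ with covariance

$$\Gamma_{jk}=d_s\prod_{s'\ne s}\mathbb E[A_j^{s'}A_k^{s'}]+\sigma_k^2\delta_{jk}.$$

Here $A_k^s$ is the function defining $a_k$ on side $s$, evaluated at the label and the earlier $U_j$, where

$$U_k=G_k+\sum_{j<k,\ s_j\ne s_k}b_{kj}A_j^{s_k},\qquad b_{kj}=d_{s_k}\,\mathbb E[A_k^{s''}A_j^{s''}]\;\beta_j(A_k^{s_j}).\tag{5}$$

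The side $s''$ is the one different from $s_j$ and $s_k$. The number $\beta_j(A)$ is the coefficient of $G_j$ in the linear regression of $A$ on the Gaussians of its side. If $A$ depends only on the label and the first few Gaussians, later Gaussians get coefficient zero and do not alter the other coefficients.

### B. State evolution

Write $u\approx u'$ if $N^{-2}|u-u'|^2\to0$ in probability.

**Lemma 4.** *One can attach to the nodes independent copies of the limit variables, with the true labels, so that $u_k\approx U_k$ for every $k$.*

*Proof.* Let $Q_{\mu l}=N^{-1}\sum_iF_{\mu i}^2X_{il}^2$. With probability tending to one, all of these exceed $Q/2$. For $k=0$, take $G_0=z_{\mu l}\sqrt{Q/Q_{\mu l}}$, or a fresh Gaussian if $Q_{\mu l}=0$.

Assume the claim for the queries before $k$, which we denote collectively by $o$. Each $\Gamma$ is nonsingular, so the $U_j$ have a joint density given the label. By almost-everywhere continuity, $a_j-A_j\to0$ in every empirical $L^p$ norm with $p<\infty$, for $j\le k$.

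Let $\Sigma_{jn}$ be the covariance of $u_j$ and $u_n$, computed with the arrays held fixed. Each query is determined by the labels and the earlier answers. Given those, $u_k$ is therefore Gaussian with mean $Lu_o$ and covariance $\Sigma_{kk}-L\Sigma_{ok}$, where $L=\Sigma_{ko}\Sigma_{oo}^{-1}$. We use three facts.

(i) *The operators $\Sigma_{oo}^{-1}$ and $L$ are bounded with high probability.* The noiseless part of $\Sigma_{jj}$ is diagonal. It is bounded for $j\ge1$ and is at least $Q/2$ for $j=0$. Queries $j\ge1$ also contain independent noise. Together these give $\Sigma_{oo}\ge c$. Then $\|L\|^2\le\|\Sigma_{kk}\|\,\|\Sigma_{oo}^{-1}\|\le C$.

(ii) *We have $\|\Sigma_{jn}-\Gamma_{jn}\mathrm{Id}\|_{\rm F}=o(N)$ if $s_j=s_n$, and $\|\Sigma_{jn}\|_{\rm F}=O(\sqrt N)$ otherwise.* The first matrix is diagonal, and the law of large numbers applies to its entries. The second has $O(N^3)$ nonzero entries, of order $1/N$ in mean square.

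(iii) *Put $c=\Gamma_{oo}^{-1}G_o$ at each node. For $j<k$ and $n\le k$, we have $\Sigma_{nj}c_j\approx\Gamma_{nj}c_j$ if $s_j=s_n$, and $\Sigma_{nj}c_j\approx b_{nj}A_j$ otherwise, where $b_{nj}=0$ for $j>n$.* In the second case, with $v'$ on side $s_j$,

$$(\Sigma_{nj}c_j)(v)=\frac{a_j(v)}N\sum_{e=\{v,v',v''\}}a_n(v')c_j(v')\,a_n(v'')a_j(v'').$$

In (ii) and (iii), Jensen's and Hölder's inequalities allow us to replace each $a$ by $A$. The summands at a given node are then independent, and $\mathbb E[A_nc_j]=\beta_j(A_n)$. This proves the claims.

By (iii) and (5), $\Sigma_{oo}c\approx U_o\approx u_o$. By (i),

$$Lu_o\approx\Sigma_{ko}c\approx\sum_{j<k,\ s_j=s_k}\Gamma_{kj}c_j+\sum_{j<k,\ s_j\ne s_k}b_{kj}A_j .$$

Let $L_0=\Gamma_{ko}\Gamma_{oo}^{-1}$, acting node by node. By (i) and (ii), $L-L_0=(\Sigma_{ko}-L_0\Sigma_{oo})\Sigma_{oo}^{-1}$ has Frobenius norm $o(N)$. The conditional covariance is thus within $o(N)$, in that norm, of $\gamma_k\mathrm{Id}$, where $\gamma_k=\Gamma_{kk}-L_0\Gamma_{ok}>0$.

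Whitening $u_k-Lu_o$ gives a standard Gaussian array $\xi$ independent of the past. Setting $G_k=L_0G_o+\sqrt{\gamma_k}\,\xi$ completes the induction. ∎

### C. The algorithm

*Proof of Theorem 3.* Given bounded estimates $\hat f$ and $\hat x$, one iteration has four steps.

1. Query side $Y$ with $(\hat f,\hat x)$ and subtract the Onsager terms $\sum_jb_{kj}a_j$. Call the result $\omega$.
2. Compute a bounded continuous function $g(\omega,y)$ at observed positions. Set $g=0$ elsewhere.
3. Query side $F$ with $(\hat x,g)$ and side $X$ with $(\hat f,g)$. Subtract all Onsager terms with $j\ge1$.
4. Apply bounded continuous denoisers to these answers and the side information.

Every subtracted array is known to the algorithm, and the $b_{kj}$ are constants. The term $j=0$ is not subtracted and carries the signal.

By Lemma 4, $(z,\omega)$ is Gaussian in the limit, and $\mathbb E[z\mid\omega]$ has variance

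$$q=\frac{\mathbb E[\hat fF]^2\,\mathbb E[\hat xX]^2}{\mathbb E\hat f^2\,\mathbb E\hat x^2+\sigma^2}.$$

The answer on side $F$ has the limit

$$\pi\,\mathbb E[\hat xX]\,\beta_0(g)\,F+\sqrt{\pi\,\mathbb E\hat x^2\,\mathbb Eg^2+\sigma^2}\;\xi,\qquad\beta_0(g)=\frac{\mathbb E[g\,(z-\mathbb E[z\mid\omega])]}{Q-q},$$

with $\xi$ independent of $(F,F')$.

Choose $\hat f,\hat x$ close in $L^2$ to scalar posterior means with overlaps $m_F,m_X$, and choose $\sigma$ small. Then $q$ is close to $m_Fm_X$. Next choose $g$ close in $L^2$ to $g_{\rm out}$ for $V=Q-q$. Both $\beta_0(g)$ and $\mathbb Eg^2$ are then close to $\hat m(q)$.

The answer on side $F$ is therefore a Gaussian observation with signal-to-noise ratio as close as we wish to $\pi m_X\hat m$. On side $X$ the ratio is $\alpha m_F\hat m$. Induction and continuity give (3).

For the last assertion, note that the iteration (3) is monotone and converges to a fixed point. At a minimizer of $\mathcal I$, replace the concave function $I_{\rm out}$ by its tangent. The point remains a minimizer, so (4), applied to each coordinate, shows that it is a fixed point. If the tangent is vertical, the point is $(Q_F,Q_X)$, which is then fixed with $\hat m=\infty$. Theorem 1 finishes the proof. ∎

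## IV. Asymptotic analysis of the mutual information

### A. Reduction to a regular model

Call the model *regular* if:

- the priors have finite support and $J$ is bounded;
- $h(z,w)=h_1(z+\sigma w',w'')$, where $\sigma>0$ and $w'$ is standard Gaussian, independent of $w''$;
- $h_1$ and its first two derivatives in the first argument are bounded.

It suffices to prove $I_N\to\min\mathcal I$ for regular models. To see this, first approximate $h$ by a regular function in $L^2(\mathcal N(0,Q)\otimes P_w)$. Then approximate $F,X,J$ in $L^2$, preserving their first two moments.

Each $z_{\mu l}$ is a normalized sum of centered i.i.d. terms. It converges in law to $\mathcal N(0,Q)$, and its square is uniformly integrable. The noiseless outputs of the two models are thus close in mean square per entry, for large $N$. Lemma 2, applied to $H(Y,F',X'\mid J)$ and $H(Y\mid Z)$, shows that their values of $I_N$ are close.

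By the same lemma, changing $h$ changes $I_{\rm out}$ uniformly little. For regular $h$, the function $I_{\rm out}$ is a minimum of affine functions with bounded slopes. So $\min\mathcal I$ is a minimum of the limits in Lemma 3, with constant bounded $r$, shifted by constants that depend on the priors only through $Q$. These limits are stable under the change of priors, again by Lemma 2.

In Sections IV B and IV C the model is regular.

### B. One pattern per signal

Let $T=1$ and $\theta_{\mu il}=F_{\mu i}X_{il}$. For $t\in[0,\epsilon]$ and a nonnegative $M\times P$ matrix $r$, the data $\mathcal D$ consist of:

- $J$, $F'$ and $X'$;
- each $y_{\mu l}$, independently with probability $t$;
- the observations $\sqrt{r_{\mu l}/N}\,\theta_{\mu il}+\xi_{\mu il}$ for all $\mu,i,l$;
- the first $n$ *components*, where component $i$ is column $i$ of $F$ with row $i$ of $X$, and $n$ is uniform on $\{0,\dots,\lfloor\sqrt N\rfloor\}$.

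The last item carries $O(N^{3/2})$ information. Set

$$\mathcal J(t,r)=\frac{I(F,X;\mathcal D)}{MP},\qquad V_{\mu l}=\frac1N\sum_i\operatorname{Var}(\theta_{\mu il}\mid\mathcal D),\qquad\bar V=\mathbb EV.$$

Then

$$\frac{\partial\mathcal J}{\partial r_{\mu l}}=\frac{\bar V_{\mu l}}{2MP},\qquad\frac{\partial\mathcal J}{\partial t}=\operatorname*{avg}_{\mu,l}I(F,X;y_{\mu l}\mid\mathcal D\text{ without }y_{\mu l}).\tag{6}$$

For a matrix $\zeta\ge0$, let $S^\zeta$ be further observations of the third kind, with $\zeta$ in place of $r$. Let $\iota_\zeta$ be the mutual information between $(F,X)$ and $S^\zeta$ under the posterior, for the realized value of $\mathcal D$. It satisfies

$$\iota_\zeta\le\frac12\sum_{\mu,l}\zeta_{\mu l}V_{\mu l},\qquad\mathbb E\iota_\zeta=MP\,[\mathcal J(t,r+\zeta)-\mathcal J(t,r)].\tag{7}$$

**Lemma 5.** *For every $\gamma>0$ and large $N$, we have $\mathbb P(\iota_\zeta\le\mathbb E\iota_\zeta-\gamma N^2)\le e^{-cN^2}$, uniformly over $t$ and over bounded $r,\zeta$.*

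*Proof.* Let $\mathcal Z$ be the prior average of the likelihood ratio against pure noise. Let $\ell$ be the log-likelihood ratio of $S^\zeta$ at the truth. Then

$$\iota_\zeta=\mathbb E[\ell-\log\mathcal Z(\mathcal D,S^\zeta)+\log\mathcal Z(\mathcal D)\mid\mathcal D].$$

By Jensen's and Hölder's inequalities, it suffices to show that each of the three terms $\Xi$ obeys $\mathbb Ee^{\lambda(\Xi-\mathbb E\Xi)}\le e^{C\lambda^2N^2+CN^{3/2}}$ for small $|\lambda|$.

Revealing components subtracts from $\log\mathcal Z$ a variable $\Pi\ge0$, namely minus the log posterior probability of the revealed values. Since $\mathbb Ee^\Pi\le e^{CN^{3/2}}$, we may ignore them.

Condition on $(F,X)$. Each term is $CN$-Lipschitz in the noise of the linear channels. Resampling the data $(J_{\mu\cdot l},y_{\mu l})$ and the indicator at one position changes it by at most $C(1+|y|+|y'|)$, where $y,y'$ are the two outputs. These are sub-Gaussian. Gaussian concentration and the martingale method give the required conditional bound.

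It remains to show that changing one true entry, say $F_{\mu i}$, moves $\mathbb E[\Xi\mid F,X]$ by $O(1)$. The linear channels contribute $O(1)+P\cdot O(1/N)$. For the outputs, change the law of $y_{\mu l}$ for one $l$ at a time.

With the other data fixed, $\log\mathcal Z$ is a constant plus a function $G(J_{\mu\cdot l},y)$. This function satisfies

$$|G|+\sqrt N\,|\partial G/\partial J_{\mu il}|\le C(1+|y|).$$

The true $z_{\mu l}$ moves by $bJ_{\mu il}/\sqrt N$, with $b$ bounded. If $P_{\rm out}$ is the channel density, the expectation moves by

$$\frac b{\sqrt N}\,\mathbb E\Big[J_{\mu il}\int\partial_zP_{\rm out}(y\mid z_{\mu l})\,G\,dy\Big]+O(1/N).$$

The integral is $CN^{-1/2}$-Lipschitz in $J_{\mu il}$, which is centered, so this is $O(1/N)$. Sum over $l$ and apply the bounded differences inequality. ∎

*The interpolation.* Fix $\delta>0$ and put

$$I_\delta(V)=I_{\rm out}(V)+\delta V(2Q-V),\qquad B(a)=\max_{0\le V\le Q}\Big[I_\delta(V)-\frac{aV}2\Big].$$

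The function $I_\delta$ is increasing, Lipschitz and strongly concave. The maximizer $\mathsf V(a)$ is therefore $1/(4\delta)$-Lipschitz, equals $Q$ at $a=0$, and vanishes beyond some $a_{\max}$. Also, $B$ is convex and $B'=-\mathsf V/2$. Define

$$\mathcal U(t)=\min_{a\in[0,\infty)^{M\times P}}\Big[\mathcal J\big(t,(\epsilon-t)a\big)+(\epsilon-t)\operatorname{avg}B(a_{\mu l})\Big].\tag{8}$$

The minimum is attained with all $a_{\mu l}\le a_{\max}$. Hence $\mathcal U$ is Lipschitz, uniformly in $N$. Moreover, $\alpha\pi\,\mathcal U(\epsilon)=I_N+o(1)$.

Fix $t\in(0,\epsilon)$ and work at a minimizer $a$. The first-order condition is

$$\bar V_{\mu l}=\mathsf V(a_{\mu l}).\tag{9}$$

This also holds where $a_{\mu l}=0$, because there $Q\ge\bar V_{\mu l}\ge\mathsf V(0)=Q$.

**Lemma 6.** *Let $R_{\mu l}=N^{-1}\sum_i\theta^1_{\mu il}\theta^2_{\mu il}$. At the minimizer, $\operatorname{avg}\mathbb E\langle(R_{\mu l}-Q+\bar V_{\mu l})^2\rangle\to0$.*

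*Proof.* A *rectangle* $\mathcal R$ is the product of a set of rows and a set of columns. The cut norm is $\|E\|_\square=\max_{\mathcal R}|\sum_{\mathcal R}E_{\mu l}|/MP$.

Fix $\lambda>0$ and let $\zeta=(\epsilon-t)\lambda\mathbf 1_{\mathcal R}$. Compare $a$ with $a+\lambda\mathbf 1_{\mathcal R}$ in (8). By (7) and (9),

$$\mathbb E\iota_\zeta\ge(\epsilon-t)\sum_{\mathcal R}\Big[\frac\lambda2\bar V_{\mu l}-\frac{\lambda^2}{16\delta}\Big].$$

There are only $2^{M+P}$ rectangles. By Lemma 5 and (7), with probability tending to one, all of them satisfy

$$\sum_{\mathcal R}(V-\bar V)\ge-\frac{\lambda MP}{4\delta}.$$

Here $\lambda$ is arbitrary. The full average of $V-\bar V$ is bounded and centered, so it tends to zero in $L^1$. The complement of a rectangle is a disjoint union of two rectangles, which gives the matching upper bound. Thus $\mathbb E\|V-\bar V\|_\square\to0$.

Now

$$V_{\mu l}=\operatorname*{avg}_i\big\langle(F^1_{\mu i})^2(X^1_{il})^2-F^1_{\mu i}F^2_{\mu i}X^1_{il}X^2_{il}\big\rangle.$$

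So $V$ and $\bar V$ are differences of averages of rank-one matrices with bounded factors. It follows that $\operatorname{avg}(V-\bar V)^2\le C\|V-\bar V\|_\square$. Since $\langle R_{\mu l}\rangle=\operatorname{avg}_i\langle\theta_{\mu il}^2\rangle-V_{\mu l}$, and the first term tends to $Q$ in $L^2$, only the posterior variance of $R_{\mu l}$ remains.

Take distinct $i,j>\sqrt N+1$. By symmetry among the unrevealed components, component $j$ carries the same conditional information about $\theta_{\mu il}$ as component $n+1$. The sum over $n$ telescopes and is at most $H(\theta_{\mu il})\le C$. Pinsker's inequality gives

$$\mathbb E\operatorname{Cov}(\theta_{\mu il},\theta_{\mu jl}\mid\mathcal D)^2\le CN^{-1/2}.$$

The posterior variance of $R_{\mu l}$ is at most $C\operatorname{avg}_{i,j}|\operatorname{Cov}(\theta_{\mu il},\theta_{\mu jl}\mid\mathcal D)|$, so it vanishes as well. ∎

*The information in one measurement.* The output $y_{\mu l}$ is absent with probability $1-t>0$. Lemma 6 therefore remains true, with the same $\bar V$, if each summand is conditioned on that absence. The posterior is then independent of $J_{\mu\cdot l}$.

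Apply the central limit theorem in $J_{\mu\cdot l}$, given the replicas. Outside a vanishing fraction of positions, $(z^1_{\mu l},\dots,z^k_{\mu l})$ is asymptotically Gaussian for every $k$, with variances $Q$ and covariances $Q-\bar V_{\mu l}$.

The predictive density $p(y)=\langle P_{\rm out}(y\mid z^1_{\mu l})\rangle$ thus has asymptotically the same moments as the density of $y$ given $\omega$ in the scalar model. Since $p(y)\le Ce^{-cy^2}$, polynomial approximation of $p\log p$ and dominated convergence give the same conclusion for the entropy. By (6),

$$\partial_t\mathcal J=\operatorname{avg}I_{\rm out}(\bar V_{\mu l})+o(1).$$

Where $\mathcal U$ is differentiable, we may differentiate (8) at fixed $a$. Using (9),

$$\mathcal U'(t)=\partial_t\mathcal J-\operatorname{avg}\Big[\frac{a\bar V}2+B(a)\Big]=\operatorname{avg}\big[I_{\rm out}(\bar V)-I_\delta(\bar V)\big]+o(1).$$

By bounded convergence,

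$$\limsup_N|\mathcal U(\epsilon)-\mathcal U(0)|\le\delta Q^2.\tag{10}$$

*The endpoint $t=0$.* The components are now independent, so $MP\,\mathcal J(0,r)=NI_1(r)+O(N^{3/2})$. The derivative of $I_1$ in $r_{\mu l}$ is $\mathbb E\operatorname{Var}(f_\mu x_l\mid\text{data})/2N$. By the rank-one representation used above,

$$|I_1(r)-I_1(r')|\le CN\|r-r'\|_\square.$$

The weak regularity lemma [17] states that a bounded matrix is within $\gamma$, in cut norm, of its block averages over partitions of the rows and columns into at most $k(\gamma)$ classes. Apply it to the minimizer $a$. Averaging does not increase $\operatorname{avg}B(a)$, since $B$ is convex.

Pass to a subsequence on which the block values and proportions converge, and merge the vanishing classes into the others. Lemma 3 applies. Using $aV/2+B(a)\ge I_\delta(V)$ in each block, and letting $\gamma\to0$, we get

$$\liminf\alpha\pi\,\mathcal U(0)\ge\min\big[\mathcal I_0+\epsilon\alpha\pi I_\delta(Q-m_Fm_X)\big].$$

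The matching upper bound follows from Lemma 3 with the constant matrix $a=2I_\delta'(Q-m_Fm_X)$, evaluated at a minimizer of the right side. With (10) and $\delta\to0$, this proves $I_N\to\min\mathcal I$ for $T=1$.

### C. Shared patterns

Let $\tau=T/N\to0$. We split the groups one at a time, giving each of their signals its own pattern.

Throughout, draw $p$ uniformly from $[0,\tau^{1/4}]$ and reveal each entry of $F$ with probability $p$. This changes $I_N$ by $O(\tau^{1/4})$. Fix a group of $n\le T$ signals. In this subsection, $J$ and $X$ denote its patterns and signals. We write $\mathcal D$ for $p$, the revealed entries, $F'$ and the data of all other signals.

**Lemma 7.** *If a random variable $E$ satisfies $I(F;E\mid\mathcal D)\le C\tau N^2$, then $\operatorname{avg}_{\mu,i}I(F_{\mu i};E\mid\mathcal D)\le C'\tau^{1/4}$.*

*Proof.* Let $S$ be an independent set containing each entry with probability $\kappa=\sqrt\tau$. By the chain rule,

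$$I(F;E\mid\mathcal D)\ge I(F_S;E\mid\mathcal D,S)\ge\kappa\sum_{\mu,i}\big[H(F_{\mu i}\mid\mathcal D,S,F_S)-H(F_{\mu i}\mid\mathcal D,E)\big].$$

Revealing $F_S$ raises $p$ by at most $\kappa$. The entropy of an entry is a bounded monotone function of $p$. On average over $p$, the first entropy is therefore within $C\kappa/\tau^{1/4}$ of $H(F_{\mu i}\mid\mathcal D)$. ∎

**Lemma 8.** *Fix $s>0$ and let $\tilde Y=\sqrt sZ+\xi$ on the group, with columns $\tilde y_l$. Whether the group uses one pattern or $n$ patterns,*

$$\sum_lH(\tilde y_l\mid\mathcal D,J,X)-H(\tilde Y\mid\mathcal D,J,X)\le C\tau^{1/8}Mn.$$

*Proof.* Put

$$f=F-\mathbb E[F\mid\mathcal D],\qquad c_{\mu i}=\operatorname{Var}(F_{\mu i}\mid\mathcal D),\qquad V_\mu=Q_X\operatorname*{avg}_ic_{\mu i}.$$

After subtracting a known matrix, we may use $f$ in place of $F$ in $Z$. Given $\mathcal D$, an entry of $\tilde Y$ then has variance $1+sV_\mu$. By the Gaussian bound on entropy, it suffices to prove

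$$I(F;\tilde Y\mid\mathcal D,J,X)=\frac n2\sum_\mu\mathbb E\log(1+sV_\mu)+O(\tau^{1/8}Mn).\tag{11}$$

Fix $\mu$, which we drop from $J$, $f$ and $c$. Consider the $k$ signals that use a given pattern, so $k=n$ or $k=1$. Let $x_i\in\mathbb R^k$ and $\tilde y\in\mathbb R^k$ be the corresponding parts of row $i$ of $X$ and row $\mu$ of $\tilde Y$.

Take replicas from the posterior given $(\mathcal D,J,X,\tilde Y)$, with residuals

$$u^a=\tilde y-\sqrt{s/N}\sum_iJ_if_i^ax_i .$$

Given $(\mathcal D,J,X)$, each $u^a$ is standard Gaussian. Let $e$ be the expected squared error in estimating these $k$ entries of $\sqrt sZ$, given $\mathcal D$. Writing $\mathbb E'$ for expectation given $\mathcal D$,

$$e=k-\mathbb E'[u^0\cdot u^1]=\sqrt{s/N}\sum_i\mathbb E'\big[J_i\,(x_i\cdot u^0)f_i^1\big].\tag{12}$$

Regard $\Phi=\mathbb E[(x_i\cdot u^0)f_i^1\mid\mathcal D,J,X]$ as a function of $J_i$. Differentiating the posterior weight gives

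$$\Phi'=\sqrt{\frac sN}\,\mathbb E\Big[(x_i\cdot u^0)f^1_i\big\{(f_i^1-f_i^0)(x_i\cdot u^1)-(f_i^2-f_i^0)(x_i\cdot u^2)\big\}\Bigm|\mathcal D,J,X\Big].$$

The second term vanishes, as it is odd under the exchange of replicas $0$ and $2$. The residuals are standard Gaussian at every value of $J_i$, and $|x_i|^2\le Ck$. Differentiating once more therefore gives $|\Phi''|\le Csk^{3/2}/N$.

Taylor's formula yields $\mathbb E[J_i\Phi]=\mathbb E\Phi'+O(\sup|\Phi''|)$. After exchanging replicas $0$ and $1$,

$$e=\frac sN\sum_i\mathbb E'\Big[(x_i\cdot u^0)(x_i\cdot u^1)\big((f_i^0)^2-f_i^0f_i^1\big)\Big]+O(sk\sqrt\tau).\tag{13}$$

This expression is linear in $u^0$, so we can replace $u^0$ by $u^0+\xi'$ with independent Gaussian $\xi'$. Let $E$ consist of $J$, $X$, $\tilde Y$ and these noisy residuals for the whole group. Given $J$ and $X$, it amounts to a Gaussian observation of $Z$ at signal-to-noise ratio $2s$. Hence $I(F;E\mid\mathcal D)\le CMn$.

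Given $(\mathcal D,E)$, replica $1$ is independent of the truth. In (13) we can thus replace $f_i^0$ and $(f_i^0)^2$ by their conditional expectations. By Lemma 7 and Pinsker's inequality, these differ from $0$ and $c_i$ by $O(\tau^{1/4})$ in mean square, on average over $(\mu,i)$. The Cauchy–Schwarz inequality gives

$$e=s\,\mathbb E'[u^0\cdot Au^1]+\mathrm{err},\qquad A=\frac1N\sum_ic_ix_ix_i^{\mathsf T},\qquad\operatorname*{avg}_\mu\mathbb E|\mathrm{err}|\le Csk\tau^{1/8}.$$

The $x_i$ are centered and independent of $\mathcal D$, so $\mathbb E'\|A-V_\mu\mathrm{Id}\|_{\rm F}^2\le Ck^2/N$. Replacing $A$ by $V_\mu\mathrm{Id}$ costs $O(sk\sqrt\tau)$. By (12), we obtain $e=sV_\mu(k-e)+\mathrm{err}$, that is,

$$e=\frac{ksV_\mu}{1+sV_\mu}+\mathrm{err},$$

with the same bound on the error. The bounds are uniform for smaller values of $s$. Summing over rows and patterns and integrating the I-MMSE relation gives (11). ∎

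*Proof of Theorem 1.* The left side of Lemma 8 is the total correlation of the $n$ pairs (signal $l$, $\tilde y_l$) given $(\mathcal D,J)$. This is the relative entropy of their joint law from the product of its marginals.

Take $s=\sigma^{-2}$. In a regular model, the data of signal $l$ are produced from its pair by an independent channel. Their total correlation is therefore also at most $C\tau^{1/8}Mn$.

The information that the group adds to $\mathcal D$ is the sum of the informations that its signals would add separately, minus this total correlation. The sum does not depend on whether the pattern is shared. Splitting all the groups thus changes $I_N$ by $O(\tau^{1/8})$, and Section IV B gives the limit.

Finally, $I_N$ is concave in $s_F$, with derivative $(M/2N)\,\mathrm{MMSE}_F$. Its limit is a minimum of affine functions of $s_F$. The one-sided derivatives of the limit are the extreme values of $\alpha(Q_F-m_F)/2$ over the minimizers. The same is true for $s_X$. The remaining assertions follow from the convergence and almost-everywhere differentiability of concave functions. ∎

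### D. A pattern shared by a positive fraction of the signals

*Proof of Theorem 2.* For a Gaussian prior, $K(m)=-\frac12\log(1-m)-\frac m2\ge m^2/4$. Also $I_{\rm out}(1)-I_{\rm out}(1-q)\le q/(2\Delta)$. Hence

$$\mathcal I(m_F,m_X)-\mathcal I(0,0)\ge\frac{\alpha m_F^2+\pi m_X^2}4-\frac{\alpha\pi m_Fm_X}{2\Delta}\ge0,$$

and $\min\mathcal I=\frac{\alpha\pi}2\log(1+1/\Delta)$.

On the other hand, $N^2I_N=\frac{MP}2\log(1+1/\Delta)-D$. Here $D$ is the relative entropy of $Y$ given $J$ from a matrix with i.i.d. $\mathcal N(0,1+\Delta)$ entries. We show that $D\ge c'N^2$.

Let $Y_*$ be the submatrix of a group of $n\ge cN$ signals. Let $G$ be an i.i.d. $\mathcal N(0,1+\Delta)$ matrix of the same size. For $\mu\ne\nu$ and distinct $l,k$ in the group, $\mathbb E[y_{\mu l}y_{\mu k}y_{\nu k}y_{\nu l}]=1/N$. Therefore

$$\mathbb E\operatorname{tr}(Y_*Y_*^{\mathsf T})^2-\mathbb E\operatorname{tr}(GG^{\mathsf T})^2=\frac{M^2n^2}N+O(N^2).$$

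Under any coupling, the two traces differ by at most $C\sqrt N(\|Y_*\|_{\rm op}+\|G\|_{\rm op})^3\|Y_*-G\|_{\rm F}$. Both operator norms are $O(\sqrt N)$ in $L^6$. The Wasserstein distance $W_2$ between the two laws is thus at least of order $N$.

Talagrand's inequality [18] and data processing give $W_2^2\le2(1+\Delta)D$, which proves the claim. ∎

## V. Examples of asymptotic phase diagrams

Let $P_F$ be standard Gaussian, $P_X=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ with $0<\rho\le1$, and $h(z,w)=z$.

### A. The counting bounds

**Corollary.** *Let $T=o(N)$, $0<s_F,s_X\le1$ and $0<\Delta\le\rho$. All limit points of $\mathrm{MMSE}_F$ and $\mathrm{MMSE}_X$ lie in $[c\Delta,C\Delta]$ if $\epsilon\alpha\pi>\alpha+\rho\pi$. They are at least $c$ if $\epsilon\alpha\pi<\alpha+\rho\pi$. The constants do not depend on $\Delta$, $s_F$ or $s_X$.*

*Proof.* We have $I_F(s)=\frac12\log(1+s)$ and $I_X(s)=\frac\rho2\log(1+s)+O(1)$. Put $e_F=1-m_F$, $e_X=\rho-m_X$ and $V=\rho-m_Fm_X$. Then $\max(\rho e_F,e_X)\le V\le\rho e_F+e_X$, and

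$$2\mathcal I=\alpha\log\frac V{e_F}+\rho\pi\log\frac V{e_X}-(\alpha+\rho\pi)\log V+\epsilon\alpha\pi\log\Big(1+\frac V\Delta\Big)+O(1).$$

The first two terms are bounded below, and they are bounded when $e_X=\rho e_F$. At a minimizer, $e_F$ and $e_X$ are therefore of order $V$.

Up to $O(1)$, the other terms are piecewise linear in $\log V$. The slope is $-(\alpha+\rho\pi)$ for $V<\Delta$ and $\epsilon\alpha\pi-\alpha-\rho\pi$ for $V>\Delta$. So $V$ is of order $\Delta$ in the first case and of order one in the second. Apply Theorem 1. ∎

*Dictionary learning, calibration and sparse PCA.* For $\epsilon=1$ and $\alpha>\rho$, the threshold is $\pi^*=\alpha/(\alpha-\rho)$, as predicted in [1].

*Matrix completion.* For $\rho=1$, the threshold is $\epsilon^*=(\alpha+\pi)/(\alpha\pi)$, again as in [1]. For $\alpha,\pi>1$, an unmodulated product has only $(\alpha+\pi-1)N^2$ degrees of freedom, because $(F,X)$ and $(FU^{-1},UX)$ give the same data. The count in [1] is the correct one once modulation has removed this invariance.

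*Robust PCA.* Suppose that all entries are observed, and that an unknown fraction $1-\epsilon$ receives extra Gaussian noise of fixed positive variance. Then $I_{\rm out}(V)=\frac\epsilon2\log(1+V/\Delta)+O(1)$. The same proof gives the threshold of matrix completion.

### B. Departure from the uninformative fixed point

Near zero we have $\mathsf m_F(s)\sim s$, $\mathsf m_X(s)\sim\rho^2s$ and $\hat m\to\epsilon/(\Delta+\rho)$. Suppose that

$$\epsilon^2\alpha\pi\rho^2>(\Delta+\rho)^2.$$

Then (3) has no positive fixed point in a neighborhood of the origin, and this neighborhood does not depend on the side information. In the setting of Theorem 3, an arbitrarily weak hint $s_F>0$ is thus amplified, in polynomial time and from $O(N)$ signals, to an overlap bounded away from zero. For $\epsilon=1$ this is the threshold $\pi_F$ of [1]. It holds even for Gaussian signals.

## VI. Discussion and conclusions

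The free entropy of [1] is exact for matrix factorization with random modulation, provided that no pattern serves a positive fraction of the signals. The proof of Theorem 2 identifies an obstruction in the remaining case. Two sensors and two signals that share a pattern form a loop with correlation $1/N$. These loops change the mutual information at leading order when there are of order $N^4$ of them.

Our results do not compute the mutual information for a fixed number of patterns, which includes the original problem. Nor do they show that any phase is computationally hard. Theorem 3 requires a fresh Gaussian pattern for each signal and a bounded number of iterations, so with centered priors it needs some side information to start. We expect it to extend to shared patterns.

A further question comes from source separation. Known propagation delays $\tau_{\mu i}$ produce the modulation $e^{\mathrm i\omega_l\tau_{\mu i}}$ across the frequencies $\omega_l$. It would be interesting to know whether this much weaker randomness also makes the formula exact.

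## References

[1] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová, *Phase transitions and sample complexity in Bayes-optimal matrix factorization*, arXiv:1402.1298.

[2] A. Sakata, Y. Kabashima, arXiv:1301.6199; F. Krzakala, M. Mézard, L. Zdeborová, arXiv:1301.5898.

[3] A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová, arXiv:2110.08775; J. Barbier, N. Macris, arXiv:2109.06610; C. Schmidt, PhD thesis (2018).

[4] A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi, H. Yoshino, *Graphical model for factorization and completion of relatively high rank tensors by sparse sampling*, arXiv:2510.17886.

[5] C. Schülke, P. Schniter, L. Zdeborová, *Phase diagram of matrix compressed sensing*, Phys. Rev. E 94 (2016).

[6] J. Barbier, F. Camilli, J. Ko, K. Okajima, arXiv:2411.01974.

[7] L. Miolane, arXiv:1702.00473.

[8] G. Reeves, *Information-theoretic limits for the matrix tensor product*, IEEE J. Sel. Areas Inf. Theory 1 (2020).

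[9] J. Barbier, J. Ko, A. A. Rahman, arXiv:2403.07189.

[10] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala, arXiv:2503.14121.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, PNAS 116 (2019).

[12] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue 4 (2021).

[13] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, Adv. Math. 333 (2018).

[14] E. Bolthausen, Commun. Math. Phys. 325 (2014); M. Bayati, A. Montanari, IEEE Trans. Inf. Theory 57 (2011).

[15] D. Guo, S. Shamai, S. Verdú, IEEE Trans. Inf. Theory 51 (2005).

[16] J. K. Behne, G. Reeves, *Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity*, arXiv:2106.11950.

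[17] A. Frieze, R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[18] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).
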